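# THE RISK BOUND FOR ADAPTIVE REGRESSION BY MIXING: A SIMPLER PROOF

Claude

*Autonomous unpublished manuscript*

*Abstract:* Adaptive regression by mixing (ARM) weights candidate estimators by their likelihoods on held-out data. Yang (2003) bounded the squared $L_2$ risk of the version with sequentially averaged weights. He assumed Gaussian errors, candidates within $\sqrt\tau\sigma$ of the regression function in the sup norm, and variance estimates between $\xi_1\sigma^2$ and $\xi_2\sigma^2$. We give a short, self-contained proof under the same assumptions. The passage through the Hellinger distance is replaced by the inequality $\log u\le u-1$ and the identity $(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4$.

The multiplicative factor in the bound falls from $1+\xi_2+9\tau/2$ to $\xi_2+\tau$, and no other constant increases. Under the same boundedness conditions, the argument also applies to any known error density that is positive and symmetric with finite variance, giving a bound in terms of the Kullback-Leibler risks of the candidates.

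*Key words and phrases:* ARM, combining procedures, Kullback-Leibler divergence, oracle inequality, symmetrization.

## 1. Introduction

A regression function can usually be estimated in several reasonable ways, and it is rarely known which is the most accurate for the data at hand. One remedy is to average the estimators with weights that reflect how well they predict. For density estimation under Kullback-Leibler loss, the theory of such weighting rests on a device of Barron (1987): the predictive densities of a mixture multiply to its joint density, which is at least a fixed fraction of each component. Yang (2000) and Catoni (2004) used this to show that a mixture of $K$ estimators is within order $(\log K)/n$ of the best of them. Yang (2001) proposed ARM for regression with unknown error variance, and Yang (2003) obtained a risk bound for it with explicit constants. The method was later adapted to forecasting (Yang (2004), Cheng, Wang and Yang (2015)) and to mixtures of experts (He, Yang, Hu, Gao and Yang (2026)).

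Related work studies exponential weights with a common temperature. Juditsky, Rigollet and Tsybakov (2008) proved oracle inequalities with leading constant one for sequentially averaged weights, and Høgsgaard, Rebeschini and Wegel (2026) studied optimality in expectation without the averaging. These results require a suitably chosen temperature. In ARM each candidate supplies its own estimated variance and nothing is tuned, so it needs a separate analysis.

The difficulty in that analysis is that Barron's device controls a mixture *density*, while the regression estimator is the *mean* of that density. Yang (2003) connects the two through the Hellinger distance and a lemma from Yang (2001). Here we connect them directly, using the symmetry of the errors and one quadratic polynomial. Under Yang's assumptions (Gaussian errors, uniformly bounded estimation errors, and variance estimates within fixed factors of the truth), this proves his Theorem 1 with smaller constants and without appeal to any outside result. The telescoping and the final use of convexity are the same as in his proof. The polynomial is taken from Catoni (2012), and the inequality it yields is a counterpart of one of Cerf and Gorny (2014).

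Section 2 fixes the notation. Section 3 describes the estimator and states the risk bounds. Section 4 presents the key inequality and compares it with other routes to the theorem. Section 5 has some closing comments, and Section 6 contains all the proofs.

## 2. Problem Setup

The data $(\mathbf X_i,Y_i)$, $1\le i\le n$, are i.i.d. copies of a pair $(\mathbf X,Y)$ with

$$Y=f(\mathbf X)+\varepsilon,$$

where $\varepsilon$ is independent of $\mathbf X$. Except in Section 3.3, $\varepsilon$ is normal with mean zero and unknown variance $\sigma^2>0$. Write $Z^i$ for the first $i$ observations, $\phi$ for the standard normal density, and $\|\cdot\|$ for the $L_2$ norm under the distribution of $\mathbf X$. The risk of an estimator $\hat f$ is $E\|\hat f-f\|^2$. For densities $p$ and $q$, let $D(p\|q)=\int p\log(p/q)$.

Let $n=2m$ be even. There are $K$ regression procedures, and the $j$th produces estimators $\hat f_j$ of $f$ and $\hat\sigma_j^2$ of $\sigma^2$ from the first half $Z^m$ of the data. None of them need be based on a correct model.

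## 3. Combining Regression Procedures by ARM

### 3.1. The combined estimator

The second half of the data determines the weights. For $m<i\le n$, let

$$W_{j,i}\ \propto\ \prod_{l=m+1}^{i-1}\frac1{\hat\sigma_j}\,\phi\Big(\frac{Y_l-\hat f_j(\mathbf X_l)}{\hat\sigma_j}\Big),\qquad \sum_{j=1}^KW_{j,i}=1. \tag{1}$$

An empty product equals one, so $W_{j,m+1}=1/K$. Define

$$\hat s_i=\sum_{j=1}^KW_{j,i}\hat f_j,\qquad \tilde f_n=\frac1m\sum_{i=m+1}^n\hat s_i. \tag{2}$$

This $\tilde f_n$ is the estimator in Theorem 1 of Yang (2003).

### 3.2. A risk bound under Gaussian errors

We use Yang's two conditions, which are needed only at the sample size $m$.

**Condition 1:** For some constant $\tau>0$, almost surely $\|\hat f_j-f\|_\infty\le\sqrt\tau\,\sigma$ for all $j$.

**Condition 2:** For some constants $0<\xi_1\le1\le\xi_2<\infty$, almost surely $\xi_1\le\hat\sigma_j^2/\sigma^2\le\xi_2$ for all $j$.

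**Theorem 1.** *Under Gaussian errors and Conditions 1 and 2,*

$$E\|\tilde f_n-f\|^2\le(\xi_2+\tau)\min_{j}\Big(\frac{4\sigma^2\log K}{n}+\frac1{\xi_1}E\|\hat f_j-f\|^2+\frac{1}{2\xi_1^2\sigma^2}E(\hat\sigma_j^2-\sigma^2)^2\Big). \tag{3}$$

*In particular, the bound of Yang (2003) holds:*

$$E\|\tilde f_n-f\|^2\le\Big(1+\xi_2+\frac{9\tau}2\Big)\min_{j}\Big(\frac{4\sigma^2\log K}{n}+\frac1{\xi_1}E\|\hat f_j-f\|^2+\frac{C(\xi_1,\xi_2)}{\sigma^2}E(\hat\sigma_j^2-\sigma^2)^2\Big), \tag{4}$$

*where*

$$C(\xi_1,\xi_2)=\frac{1/\xi_2-1+\log\xi_2}{\xi_1^2\,(1/\xi_2-1)^2},$$

*read as its limit $1/(2\xi_1^2)$ when $\xi_2=1$.*

**Remarks.**

1. For $\xi_1=1/2$, $\xi_2=2$ and $\tau=1$, the multiplicative factor is 3 in (3) and 7.5 in (4). The constant in the variance term is 2 in (3) and about 3.1 in (4).
2. As $\tau\to0$ and $\xi_1,\xi_2\to1$, the factor tends to 1 in (3) and to 2 in (4). The limit 1 cannot be lowered: if $K=1$, $\hat\sigma_1=\sigma$ and $\xi_1=\xi_2=1$, the minimum in (3) equals the risk of $\tilde f_n=\hat f_1$.

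### 3.3. Other symmetric errors

Suppose now that $\varepsilon$ has density $g(t/\sigma)/\sigma$, where $g$ is known and the scale $\sigma$ is estimated by the $\hat\sigma_j$. Define $\tilde f_n$ by (1) and (2) with $g$ in place of $\phi$. For a new observation $(\mathbf X,Y)$, let

$$\Delta_j=E\log\frac{\sigma^{-1}g\big((Y-f(\mathbf X))/\sigma\big)}{\hat\sigma_j^{-1}g\big((Y-\hat f_j(\mathbf X))/\hat\sigma_j\big)}\in[0,\infty]$$

be the Kullback-Leibler risk of the $j$th procedure.

**Proposition 1.** *Let $g$ be positive and even with $\sigma_0^2=\int t^2g(t)\,dt<\infty$. Under Conditions 1 and 2,*

$$E\|\tilde f_n-f\|^2\le2\sigma^2(\sigma_0^2\xi_2+\tau)\min_j\Big(\frac{2\log K}n+\Delta_j\Big).$$

*For the double-exponential density $g(t)=e^{-|t|}/2$, this gives*

$$E\|\tilde f_n-f\|^2\le(2\xi_2+\tau)\min_j\Big(\frac{4\sigma^2\log K}n+\frac1{\sqrt{\xi_1}}E\|\hat f_j-f\|^2+\frac1{\xi_1}E(\hat\sigma_j-\sigma)^2\Big). \tag{5}$$

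Bounds of this type for non-Gaussian errors are known (Yang (2001), Cheng, Wang and Yang (2015)). We record the proposition because it comes from the same proof and has explicit constants.

## 4. From Log Likelihood to Squared Error

Both results rest on the following inequality.

**Lemma 1.** *Let $p$ and $q$ be positive probability densities on the real line. If $p$ is even, and $q$ has mean $\mu$ and second moment at most $B<\infty$, then*

$$D(p\|q)\ge\frac{\mu^2}{2B}.$$

Cerf and Gorny (2014) proved the same lower bound for the reversed divergence $D(q\|p)$, which is not the one that arises for ARM. Like them, we combine symmetry with a test function, as in the variational formula of Donsker and Varadhan (1975). Our test function is built from $1-x+x^2/2$. Catoni (2012) used this polynomial and its reflection to construct robust estimators of a mean, relying as we do on the fact that their product is at least one. We have not seen Lemma 1 stated elsewhere.

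We know of three other ways to carry out this step.

1. *Through the Hellinger distance.* Yang (2003) bounds the divergence below by the squared Hellinger distance. He then invokes Lemma 1 of Yang (2001) to bring in the two means and the two variances, and finally bounds the variance of the mixture. Lemma 1 above replaces all three steps. It needs only the second moment of the mixture, which is linear in the weights.

2. *Through the $\chi^2$ divergence.* Nishiyama (2019) and Nishiyama and Sason (2020) give the best lower bound on $D(p\|q)$ in terms of the means and variances. It is derived by integrating the Hammersley-Chapman-Robbins inequality along the segment from $p$ to $q$, and would still have to be simplified for use here.

3. *Through sub-Gaussian tails.* The normal moment generating function and the lemma of Hoeffding (1963) show that the mixture is sub-Gaussian. The transportation inequality (Boucheron, Lugosi and Massart (2013, Chapter 4)) then also gives the factor $\xi_2+\tau$. This is the shortest alternative we know, though we have not seen it written out for ARM. It needs the test-function argument together with two exponential-moment calculations. Lemma 1 needs the test-function argument and a polynomial identity, and it applies to errors that are not sub-Gaussian.

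## 5. Concluding Remarks

The risk bound for ARM follows from a telescoping product, Lemma 1, and convexity of the squared norm. Beyond symmetry and a finite variance, normality is used only to evaluate the Kullback-Leibler risk of a single candidate.

Like Yang's theorem, our results concern the averaged weights in (2) and rely on the two boundedness conditions. They make no claim about the unaveraged weights that Yang (2003) recommends for computation.

## 6. Proof of Theorem 1

**Proof of Lemma 1.** Put $t=\mu/B$ and $h(y)=1-ty+t^2y^2/2$. Then $h\ge1/2$ and

$$h(y)h(-y)=1+t^4y^4/4\ge1.$$

Since $p$ is even, $\int p\log h=\frac12\int p(y)\log\{h(y)h(-y)\}\,dy\ge0$. The inequality $\log u\le u-1$ at $u=qh/p$ gives $p\log(p/q)\ge p\log h+p-qh$. Integrating,

$$D(p\|q)\ge1-\int qh\ge t\mu-\frac{t^2B}2=\frac{\mu^2}{2B}.\qquad\square$$

**Proof of Theorem 1.** Dividing $Y_i$, $f$, $\hat f_j$ and $\hat\sigma_j$ by $\sigma$ leaves the weights unchanged and divides both sides of (3) by $\sigma^2$. So assume $\sigma=1$, and put $B=\xi_2+\tau$. Sums and products over $i$ run from $m+1$ to $n$.

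Let $q_{j,i}$ be the normal density with mean $d_{j,i}=\hat f_j(\mathbf X_i)-f(\mathbf X_i)$ and variance $\hat\sigma_j^2$, and let $q_i=\sum_jW_{j,i}\,q_{j,i}$. The $l$th factor in (1) is $q_{j,l}(\varepsilon_l)$. Hence

$$q_i(\varepsilon_i)=\frac{S_i}{S_{i-1}},\qquad\text{where}\quad S_i=\sum_{k=1}^K\prod_{l=m+1}^{i}q_{k,l}(\varepsilon_l),\quad S_m=K.$$

Thus $\prod_iq_i(\varepsilon_i)=S_n/K\ge K^{-1}\prod_iq_{j,i}(\varepsilon_i)$ for each fixed $j$, that is,

$$\sum_i\log\frac{\phi(\varepsilon_i)}{q_i(\varepsilon_i)}\le\log K+\sum_i\log\frac{\phi(\varepsilon_i)}{q_{j,i}(\varepsilon_i)}. \tag{6}$$

By Conditions 1 and 2, each log ratio is bounded in absolute value by a constant multiple of $1+\varepsilon_i^2$, so we may take expectations term by term.

Consider the left side of (6). The density $q_i$ is determined by $(Z^{i-1},\mathbf X_i)$, which is independent of $\varepsilon_i$. Its mean is $\hat s_i(\mathbf X_i)-f(\mathbf X_i)$, and its second moment is $\sum_kW_{k,i}(\hat\sigma_k^2+d_{k,i}^2)\le B$. Apply Lemma 1 conditionally on $(Z^{i-1},\mathbf X_i)$. Since $\mathbf X_i$ is independent of $\hat s_i$, we get

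$$E\log\frac{\phi(\varepsilon_i)}{q_i(\varepsilon_i)}\ge\frac{E\big(\hat s_i(\mathbf X_i)-f(\mathbf X_i)\big)^2}{2B}=\frac{E\|\hat s_i-f\|^2}{2B}. \tag{7}$$

For the right side of (6), write $v=\hat\sigma_j^2$. Every $u$ between $1$ and $v$ is at least $\xi_1$, so

$$\log v+\frac1v-1=\int_1^v\frac{u-1}{u^2}\,du\le\frac{(v-1)^2}{2\xi_1^2}. \tag{8}$$

Therefore

$$
\begin{aligned}
2E\log\frac{\phi(\varepsilon_i)}{q_{j,i}(\varepsilon_i)}
&=E\Big(\log v+\frac{(\varepsilon_i-d_{j,i})^2}{v}-\varepsilon_i^2\Big)
=E\Big(\frac{d_{j,i}^2}{v}+\log v+\frac1v-1\Big)\\
&\le\frac{E\|\hat f_j-f\|^2}{\xi_1}+\frac{E(\hat\sigma_j^2-1)^2}{2\xi_1^2}=:A_j.
\end{aligned}
$$

Convexity of the squared norm, together with (6) and (7), now gives

$$E\|\tilde f_n-f\|^2\le\frac1m\sum_iE\|\hat s_i-f\|^2\le\frac{2B}m\Big(\log K+\frac m2A_j\Big)=B\Big(\frac{4\log K}n+A_j\Big).$$

As $j$ is arbitrary, this proves (3).

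Finally, $\xi_2+\tau\le1+\xi_2+9\tau/2$, and $C(\xi_1,\xi_2)\ge1/(2\xi_1^2)$ because

$$\frac1{\xi_2}-1+\log\xi_2=\int_{1/\xi_2}^1\frac{1-u}u\,du\ge\frac12\Big(1-\frac1{\xi_2}\Big)^2.$$

So (3) implies (4). $\square$

**Proof of Proposition 1.** Again take $\sigma=1$. In the proof above, replace $\phi$ by $g$ and let $q_{j,i}(y)=\hat\sigma_j^{-1}g((y-d_{j,i})/\hat\sigma_j)$. This density has mean $d_{j,i}$ and second moment $\sigma_0^2\hat\sigma_j^2+d_{j,i}^2$, so (6) and (7) hold with $B=\sigma_0^2\xi_2+\tau$. Expectations may still be taken term by term, because each log ratio $\log(g/q)$ is bounded below by the integrable variable $1-q/g$. Each summand on the right of (6) has expectation $\Delta_j$, and convexity gives the first bound.

For double-exponential errors, $\sigma_0^2=2$ and $E|\varepsilon-d|=|d|+e^{-|d|}\le1+d^2/2$ for every real $d$. Using (8) with $\hat\sigma_j$ and $\sqrt{\xi_1}$ in place of $v$ and $\xi_1$,

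$$\Delta_j\le E\Big(\frac{d_{j,i}^2}{2\hat\sigma_j}+\log\hat\sigma_j+\frac1{\hat\sigma_j}-1\Big)\le\frac{E\|\hat f_j-f\|^2}{2\sqrt{\xi_1}}+\frac{E(\hat\sigma_j-1)^2}{2\xi_1}.$$

Substituting this into the first bound gives (5). $\square$
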